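# Can a Locked Model Stay Mutable? Stealing Deep ReLU Networks on Regular Inputs from Any Stable, High-Precision Descent Rule

Claude

*Autonomous unpublished manuscript*

## Abstract

The Open, Monetizable, and Loyal (OML) paradigm asks for models that users can fine-tune but cannot extract. We show that these demands conflict even if the cryptography is perfect and the optimizer is secret.

Consider a fully connected ReLU or leaky ReLU network with scalar output, arbitrary weights and arbitrary depth. Its inputs may follow any distribution on which the pre-activations and the input gradient stay away from zero. We ask two things of the fine-tuning service: small label changes cause small weight changes, and the outputs move toward the labels at some minimal rate. From high-precision outputs of any such service, we build a stand-alone predictor of the network in polynomial time. Polynomially many bits of precision suffice, and at fixed depth inverse-polynomial error is tolerated. With inference alone, the task is impossible if one-way functions exist.

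The main step learns a deep network from its parameter gradients after an unknown linear map has scrambled them. It does so by learning a zero-sum game whose equilibrium is the forward pass.

## 1. Introduction and Motivation - Why Mutability?

### 1.1. Locked Models That Can Still Learn

The OML position paper proposes a format in which a model runs on the user's machine but answers only authorized queries. Its notion of openness includes local fine-tuning, and it lists constructions based on trusted hardware and on cryptography as *mutable*. Its notion of ownership requires that the model be hard to recover. Cheng et al. (2024) formalize this as *extraction resistance*: no efficient user can turn authorized queries into a stand-alone predictor.

A perfect lock reduces the user to an interface for inference and fine-tuning. An attack on one optimizer would not show that this interface is unsafe, because the owner could switch optimizers or hide a preconditioner inside the lock. We therefore ask:

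*Can the owner protect a mutable model by choosing how it is fine-tuned?*

### 1.2. Model Extraction Landscape

Earlier work divides according to what the attacker observes.

- **Outputs.** Query algorithms with worst-case guarantees exist for one hidden layer (Chen et al., 2021), and for two hidden layers under further assumptions (Daniely & Granot, 2023). Cryptanalytic attacks reach deeper networks (Carlini et al., 2020; Canales-Martínez et al., 2024; Ito et al., 2026). They cannot be efficient for all weights, since query learning is cryptographically hard already at constant depth (Chen et al., 2022).
- **Gradients.** Input gradients reveal networks with one hidden layer (Milli et al., 2019). Parameter gradients in their true coordinates reveal a layer's input, as a ratio of weight and bias gradients (Phong et al., 2018). A locked model does not show these coordinates.
- **Fine-tuning interfaces.** Labunets et al. (2025) use training losses from a commercial interface to optimize prompt injections. A small gradient step also exposes the neural tangent kernel (Jacot et al., 2018).

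We know of no earlier polynomial-time algorithm that learns networks of unbounded depth and arbitrary weights even from their exact tangent kernel.

### 1.3. New Barrier: The Tangent Space Is Enough

Within the regime defined in Section 2, the answer to our question is no. The argument has two parts.

1. **A useful service reveals the tangent space.** This is the span of the functions $\partial f_\theta/\partial\theta_k$ on the attacker's sample. The attacker obtains it in a meaningless basis and without the kernel's inner product (Section 4).
2. **The tangent space reveals the function.** Together with the outputs and input gradients on the sample, it suffices for polynomial-time learning at any depth (Section 3).

The weights need not be generic, and the layers may have any widths and ranks. Section 5 combines the two parts, and Section 6 examines the assumptions.

## 2. Introducing the Threat Model - Fine-Tuning with an Unknown Optimizer

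### 2.1. Networks and Regular Inputs

Fix $\alpha\in[0,1/2]$ and let $\sigma(z)=\max(z,\alpha z)$. A network with $L\ge1$ hidden layers and widths $n_0,\dots,n_L$ computes

$$h_0=x,\qquad z_\ell=W_\ell h_{\ell-1}+b_\ell,\qquad h_\ell=\sigma(z_\ell),\qquad f_\theta(x)=z_{L+1}\in\mathbb R .$$

The vector $\theta\in\mathbb R^P$ lists all weights and biases. Let $\Gamma\ge\max(P,10,\|\theta\|)$ be an integer. Running times depend only on $\log\Gamma$, so $\Gamma$ may be exponentially large. Norms are Euclidean for vectors and spectral for matrices unless marked otherwise.

An input $x$ is **regular** if

$$\|x\|\le\Gamma,\qquad |z_{\ell,j}(x)|\ge1/\Gamma\ \text{ for all hidden neurons},\qquad \|\nabla_xf_\theta(x)\|\ge1/\Gamma .$$

For example, take a ReLU network with $k$-bit fixed-point weights and inputs. Every input with no zero pre-activation and a nonzero input gradient is then regular, with $\log\Gamma=O(Lk+\log P)$.

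### 2.2. Properties of the Service

**Threat model.** The attacker may query $f_\theta$ and may submit datasets. Write the labels of a dataset as $f_\theta(x_i)+r_i$ for $i\le m$, and let

$$\mathcal L(\theta')=\frac1{2m}\sum_i\big(f_\theta(x_i)+r_i-f_{\theta'}(x_i)\big)^2 .$$

The service chooses an update $\Delta$, keeps it secret, and lets the attacker query $f_{\theta+\Delta}$ on the $x_i$. Each call starts from $\theta$, since a local user can keep the original file. The choice of $\Delta$ may be randomized, stateful and adversarial.

We call the service **$\nu$-accurate** if every inference answer has error at most $\nu$ and the following two properties hold. They are required only when the $x_i$ lie in the support of the data distribution and $\|r\|_\infty\le\nu^{2/5}$.

- **Stability.** $\|\Delta\|\le\Gamma\|r\|_\infty+\nu$.
- **Progress.** $\frac1m\sum_i r_i\big(f_{\theta+\Delta}(x_i)-f_\theta(x_i)\big)\ge\|\nabla\mathcal L(\theta)\|^2/\Gamma-\nu$.

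The left side of Progress is at least $\mathcal L(\theta)-\mathcal L(\theta+\Delta)$. So any stable procedure that lowers the loss by $\|\nabla\mathcal L\|^2/\Gamma$ qualifies, however many steps it takes.

Any rule $\Delta=-S\nabla\mathcal L(\theta)$ also qualifies, for large $\Gamma$ and small $\nu$, if $S$ is symmetric with eigenvalues between fixed positive bounds (Appendix B.3). The matrix $S$ may be secret and may depend on everything. Examples are gradient descent, clipped gradient descent, damped natural gradient, and the first step of Adam with a positive stabilizer.

### 2.3. Main Result

**Theorem 2.1.** *There are an absolute constant $c$ and an algorithm with the following guarantee. Let $f_\theta$ be any network as in Section 2.1, and let $\mathcal D$ be any distribution on regular rational inputs of bounded bit length. Let $\varepsilon\in(0,1/2)$ and $0<\nu\le(\Gamma/\varepsilon)^{-cL^2}$.*

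*The algorithm is given $n_0,L,P,\Gamma,\varepsilon,\nu$, samples from $\mathcal D$, and access to any $\nu$-accurate service. It runs in time polynomial in $P$, $\log\Gamma$, $1/\varepsilon$, $\log(1/\nu)$ and the input length. With probability at least $1-\varepsilon$, it outputs a polynomial-time program $\hat f$ that makes no oracle calls and satisfies*

$$\Pr_{x\sim\mathcal D}\big[\,|\hat f(x)-f_\theta(x)|>1/\Gamma\,\big]\le\varepsilon .$$

Hence an OML format that offers such a service for such a model is not extraction resistant against users who can buy polynomially many permissions. This holds for every model in the class and every implementation of the lock.

The attacker trains only on independent samples from $\mathcal D$, with labels close to the model's own answers. Its only other queries are tiny perturbations of those samples.

## 3. Extraction in Theory - Learning from Scrambled Gradients

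Fix regular inputs $x_1,\dots,x_m$. Throughout the paper, set

$$M=m(2\Gamma)^{5L+8}.$$

A **record** for $x_i$ is a rational vector $y_i=(s_i,g_i,o_i)\in\mathbb R^K\times\mathbb R^{n_0}\times\mathbb R$ with $\|y_i\|\le M$. The records are **$\beta$-faithful** if some matrix $C\in\mathbb R^{P\times K}$ with $\|C\|\le M$ satisfies, for all $i$,

$$\|Cs_i-\nabla_\theta f_\theta(x_i)\|\le\beta,\qquad\|g_i-\nabla_xf_\theta(x_i)\|\le\beta,\qquad|o_i-f_\theta(x_i)|\le\beta. \tag{1}$$

The learner does not know $C$, which may mix all neurons of all layers.

**Proposition 3.1.** *There is an absolute constant $c_1$ such that the following holds for $K\le2\Gamma$. From regular rational inputs and $M^{-c_1L}$-faithful records, a deterministic polynomial-time algorithm finds a polynomial-time program $\hat f$ with $|\hat f(x_i)-f_\theta(x_i)|\le1/\Gamma$ for all $i$. The program belongs to a family of size $2^{\mathrm{poly}(K,P,\log M)}$ that is fixed before the data are seen.*

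The proof is in Appendix A. We describe the idea here.

**Naive approach.** One could try to recover $C$ and then read off the neurons. This means finding a hidden basis, which need not be unique for arbitrary weights. We never recover it.

**Game-based approach.** Consider one ReLU neuron, and put $p=h$ and $p'=h-z$. The equation $pp'=0$ allows two values of $h$, and the larger is correct. To compare two candidates, one starred and one not, use

$$\phi=p^*p'\,(p'-p^*)+p'^*p\,(p-p'^*).$$

This polynomial changes sign when the candidates are exchanged, so it is the payoff of a symmetric zero-sum game.

Suppose the starred candidate is correct with $z^*>0$, and the other satisfies $pp'=0$ with $z=z^*+D$. Then

$$\phi=z^*(2p'^2+Dp')\ge z^*(p'^2-D^2/4).$$

The correct candidate wins the squared error at this neuron, less a multiple of the squared error inherited from below. It matters that the inherited error enters only through its square. A term linear in $D$ would cost a square root per layer, and hence exponentially many bits.

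We add these games over all neurons, with geometric weights across layers. Gradients contain the activations only up to unknown factors, so we also clear denominators. The result has three properties.

1. It is a polynomial of constant degree, and remains one after any linear change of variables.
2. Its analysis is a sum-of-squares proof of degree 8. The opponent may therefore range over a semidefinite relaxation, where equilibria can be computed.
3. If a candidate game predicts wrongly, its equilibrium yields a *linear* inequality separating it from the correct game.

The ellipsoid method can thus search the space of all such games.

**Previous work.** Quadratic descriptions of ReLU are standard in verification (Raghunathan et al., 2018). Ge et al. (2019) unmix a single hidden layer by linearizing a quadratic identity, under symmetric inputs. We use the moment relaxation of Lasserre (2001) in the language of Barak et al. (2012). Choosing a winner through a skew-symmetric game is the idea behind maximal lotteries (Fishburn, 1984). Learning by cutting planes goes back to Maass & Turán (1994), and fitting an objective to observed solutions is inverse optimization (Ahuja & Orlin, 2001). Our contribution is the game for the forward pass and its use to bypass the unknown basis.

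## 4. Extraction from the Interface - Collecting the Records

**Proposition 4.1.** *There is an absolute constant $c_2$ such that the following holds. Let $x_1,\dots,x_m$ be regular inputs in the support of $\mathcal D$, and let the service be $\nu$-accurate with $\nu\le M^{-c_2L}$. Then $M^{-c_1L}$-faithful records with $K=2P$ can be computed in polynomial time, using at most $2Pm$ fine-tuning calls.*

The attacker requests label changes orthogonal to all output changes collected so far. By Progress, the service must either reveal a new direction or concede that the gradient for this request is almost zero. By Stability, it runs out of new directions quickly. Appendix B gives the proof.

The attacker need not fine-tune at all if nearby copies of the model are already being served.

**Corollary 4.2.** *Let $f_\theta$, $\mathcal D$ and $\varepsilon$ be as in Theorem 2.1. Suppose the attacker has only inference access, with error at most $\tau^2$, to $f_\theta$ and to $K$ copies $f_{\theta+\Delta_k}$, where $P\le K\le\Gamma$. Suppose the unknown matrix with rows $\Delta_k$ has all $P$ singular values in $[\tau/\Gamma,\tau]$, for a known $\tau\le(\Gamma/\varepsilon)^{-cL^2}$. Then the conclusion of Theorem 2.1 holds, with time polynomial also in $K$ and $\log(1/\tau)$.*

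## 5. End-to-End Attack - From Samples to a Stand-Alone Model

*Proof of Theorem 2.1.* Let $2^S$ bound the size of the family in Proposition 3.1 for $K=2P$. Since $S=\mathrm{poly}(P,\log\Gamma,\log m)$, we can choose $m=\mathrm{poly}(P,\log\Gamma,1/\varepsilon)$ with $m\ge(S+\ln(1/\varepsilon))/\varepsilon$. Then $M\le(\Gamma/\varepsilon)^{O(L)}$, so $\nu\le M^{-c_2L}$ when $c$ is large enough.

Draw $m$ samples from $\mathcal D$ and apply Propositions 4.1 and 3.1. The output is within $1/\Gamma$ of $f_\theta$ on every sample.

We finish with Occam's razor (Blumer et al., 1987). A fixed program that errs by more than $1/\Gamma$ on mass greater than $\varepsilon$ passes all samples with probability at most $e^{-\varepsilon m}$. A union bound over the family gives failure probability at most $2^Se^{-\varepsilon m}\le\varepsilon$. ∎

If $\mathcal D$ gives mass $\varrho$ to irregular inputs, the same proof applies with failure probability $\varepsilon+m\varrho$.

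## 6. Alternative Views

### 6.1. Necessity: Are the Hypotheses Doing Any Work?

One might suspect that regularity alone makes extraction easy, or that the gradient condition is an artifact of the proof. Neither is the case.

**Proposition 6.1.** *Assume one-way functions exist. In each setting below, there are ReLU networks and a distribution, with $\Gamma$ polynomial in the input dimension, for which no polynomial-time attacker achieves the conclusion of Theorem 2.1 with $\varepsilon=1/10$.*

*(a) All inputs in the support are regular, and the attacker has exact inference on all rational inputs.*

*(b) Inputs in the support satisfy the first two regularity conditions but have zero input gradient. The attacker has exact inference and exact one-step gradient descent on datasets with inputs in the support.*

The network in (b) is safe because gradient descent on its data moves only three parameters. The proof is in Appendix C.

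### 6.2. Feasibility: What Is Not Ruled Out

- **Cost.** The space of games has dimension $O(P^{18})$. The theorem rules out security against all polynomial-time users, but it is not a practical attack.
- **Precision.** We need $O(L^2\log(\Gamma/\varepsilon))$ bits. Coarse rounding and noise of fixed size are not covered. Neither are updates that stay large as the residual vanishes, such as fixed weight decay.
- **Frozen layers.** A service that never trains some layers can violate Progress.
- **Scope.** We recover a predictor, not the weights. The proof does not cover attention, weight sharing, skip connections or smooth activations.

## 7. Conclusion

For deep ReLU networks on regular inputs, precise access to the tangent space removes the computational hardness of extraction. Every stable, high-precision service that makes progress provides this access. A mutable OML format for such models must therefore limit precision, stability, progress or the number of permissions. Whether coarse noise can give provable security while keeping fine-tuning useful remains open.

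## A. Turning the Forward Pass into a Game

Constants in $O(\cdot)$ are absolute, and $e_j$ denotes a standard basis vector.

### A.1. Basic Bounds

Fix a regular input $x$ and mark its true values with a star. Let $\delta^*_\ell=\partial f_\theta/\partial z_\ell$. Backpropagation gives

$$\delta^*_{L+1}=1,\qquad\delta^*_\ell=\sigma'(z^*_\ell)\odot W_{\ell+1}^\top\delta^*_{\ell+1},\qquad\nabla_xf_\theta=W_1^\top\delta^*_1 .$$

The gradient with respect to $(W_\ell,b_\ell)$ is $(\delta^*_\ell h^{*\top}_{\ell-1},\delta^*_\ell)$.

By induction, $\|(h^*_\ell,1)\|$ and $\|z^*_\ell\|$ are at most $(2\Gamma)^{\ell+1}$. Since $\|\delta^*_\ell\|\le\Gamma\|\delta^*_{\ell+1}\|$ and $1/\Gamma\le\Gamma\|\delta_1^*\|$, we also have

$$\Gamma^{-\ell-1}\le\|\delta^*_\ell\|\le\Gamma^{L+1-\ell}.$$

Hence $|f_\theta|$, $\|\nabla_xf_\theta\|$ and $\|\nabla_\theta f_\theta\|$ are at most $A:=(2\Gamma)^{L+2}$. For every hidden neuron,

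$$\lambda_{\ell,j}:=(1-\alpha)\,|z^*_{\ell,j}|\,\|\delta^*_\ell\|^2\|\delta^*_{\ell+1}\|^2\in[1/M,\,M]. \tag{2}$$

### A.2. Games and Their Predictors

Let $y=(s,g,o)$ consist of $N=K+n_0+1$ formal variables. Let $\mathcal K$ be the set of linear functionals $\mu$ on polynomials of degree at most 8 such that

- $\mu[1]=1$, and $\mu[p^2]\ge0$ whenever $\deg p\le4$;
- $\mu[p^2(M^2-\|y\|^2)]\ge0$ and $\mu[p^2(\|g\|^2-M^{-2})]\ge0$ whenever $\deg p\le3$.

Evaluation at any point with $\|y\|\le M$ and $\|g\|\ge1/M$ belongs to $\mathcal K$. This includes evaluation $\mu_i$ at the record $y_i$.

Each $\mu\in\mathcal K$ satisfies Cauchy–Schwarz on polynomials of degree at most 4. Induction with the ball constraint gives $\mu[y^{2a}]\le M^{2|a|}$ for multi-indices with $|a|\le4$. By Cauchy–Schwarz, all moments are then at most $M^8$ in absolute value.

We write $p\preceq q$ if $q-p$ is a sum of squares. In degree at most 8, this implies $\mu[p]\le\mu[q]$.

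A **game** is a polynomial $B_x(y',y)$ of degree at most 2 in $x$ and at most 8 in each of $y'$ and $y$, with $B_x(y',y)=-B_x(y,y')$. Games form a vector space of dimension $O(n_0^2N^{16})$. Applying $\mu'$ to $y'$ and $\mu$ to $y$ gives a skew-symmetric bilinear form $B_x(\mu',\mu)$.

We use two results of Grötschel, Lovász & Schrijver (1988).

- **Convex minimization (Theorem 4.3.13).** Suppose a convex body has a membership oracle and known inner and outer balls. Then a convex function given by an approximate evaluation oracle can be weakly minimized over it in oracle-polynomial time. If the function has a known Lipschitz bound, moving the output slightly toward the inner center gives an exactly feasible near-minimizer.
- **Central cuts (Theorem 3.2.1).** Start the ellipsoid method from the ball of radius $R\ge2$ about the origin of $\mathbb R^n$. Suppose every center is answered with a hyperplane separating it from a fixed ball of radius $r\le1$ inside the starting ball. Then the number of such steps and the bit length of the centers are $\mathrm{poly}(n,\log(R/r))$.

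**Lemma A.1.** *Given a rational game $B$ and a rational $x$, a deterministic polynomial-time algorithm finds $\hat\mu\in\mathcal K$ with $B_x(\mu',\hat\mu)\le1$ for all $\mu'\in\mathcal K$.*

*Proof.* The set $\mathcal K$ is convex and compact. By the minimax theorem and skew-symmetry,

$$\min_\mu\max_{\mu'}B_x(\mu',\mu)=\max_{\mu'}\min_\mu B_x(\mu',\mu)\le\max_{\mu'}B_x(\mu',\mu')=0 .$$

Membership in $\mathcal K$ amounts to three tests of positive semidefiniteness.

To find an inner ball, let $e$ be the unit vector of the first coordinate of $g$. Consider the points $e+a$ with $a\in\mathbb Z_{\ge0}^N$ and $\|a\|_1\le8$. They are feasible, and interpolation by polynomials of degree at most 8 on them is uniquely solvable. Their moment vectors are therefore the vertices of a full-dimensional simplex in $\{\mu[1]=1\}$. These vertices have integer entries at most $9^8$, so the simplex contains a ball of radius $2^{-\mathrm{poly}(N)}$ about its centroid.

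Now use convex minimization twice: to evaluate $F(\mu)=\max_{\mu'}B_x(\mu',\mu)$, and to minimize $F$. ∎

The **predictor** of $B$ is $\hat f_B(x)=\hat\mu[o]$. Evaluating it requires $x$ but no record.

### A.3. A Game That the True Record Wins

**Lemma A.2.** *For a sufficiently large absolute constant $c_1$, suppose the records are $M^{-c_1L}$-faithful. Then there is a game $B^\circ$, with coefficients at most $M^{O(L)}$ in absolute value, such that for all $i$ and all $\mu\in\mathcal K$,*

$$B^\circ_{x_i}(\mu_i,\mu)\ge M^2\big(\mu[o]-f_\theta(x_i)\big)^2-2 .$$

The game depends on $\theta$ and $C$. The algorithm needs only its existence.

*Proof.* Put $\xi=(Cs,g,o)$. Split $Cs$ into blocks $(H_\ell,\delta_\ell)$ shaped like $(W_\ell,b_\ell)$, and replace $\delta_{L+1}$ by the constant 1. All entries are affine in $y$. For a regular $x$, the true point is $\xi^*=(\nabla_\theta f_\theta(x),\nabla_xf_\theta(x),f_\theta(x))$.

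**Step 1: the comparison polynomials.** For neuron $j$ of layer $\ell\le L$, define the following vectors of polynomials of degree at most 2:

$$u=\delta_\ell\otimes\delta_{\ell+1},\qquad a=\delta_\ell\otimes H_{\ell+1}e_j,\qquad q=(H_\ell W_\ell^\top e_j+b_{\ell,j}\delta_\ell)\otimes\delta_{\ell+1},$$

$$p=a-\alpha q,\qquad p'=a-q .$$

At $\xi^*$ we have $a=h^*_{\ell,j}u$ and $q=z^*_{\ell,j}u$. Let

$$\psi(\xi',\xi)=\langle u,p\rangle(\xi')\cdot\|p'\|^2(\xi)+\langle u,p'\rangle(\xi')\cdot\|p\|^2(\xi),$$

$$\phi_{\ell,j}(\xi',\xi)=\psi(\xi',\xi)-\psi(\xi,\xi'),\qquad\Phi_\ell=\sum_j\phi_{\ell,j}.$$

**Step 2: the penalty.** Let $\kappa_\ell=W_{\ell+1}^\top\delta_{\ell+1}$ for $0\le\ell\le L$. The following polynomials vanish at $\xi^*$:

- the entries of $H_1-\delta_1x^\top$;
- $Z=o-H_{L+1}W_{L+1}^\top-b_{L+1}$;
- $T_0=\|g\|^2-\|\kappa_0\|^2$;
- $T_\ell=2\langle\delta_\ell-\kappa_\ell,\ \delta_\ell-\alpha\kappa_\ell\rangle$ for $1\le\ell\le L$;
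- $R_{\ell,j}=\langle p,p'\rangle$ for every hidden neuron.

Let $\Psi_x$ be the sum of their squares. It has degree at most 8 in $\xi$ and at most 2 in $x$. Define

$$B^\circ_x(\xi',\xi)=\sum_{\ell=1}^LM^{8(L+1-\ell)}\,\Phi_\ell(\xi',\xi)+M^{16L+24}\big(\Psi_x(\xi)-\Psi_x(\xi')\big).$$

This is a game in $(y',y)$. Each of $\Phi_\ell$ and $\Psi_x$ is a sum of $M^{O(1)}$ products of boundedly many affine forms with coefficients $M^{O(1)}$. So the coefficients of $B^\circ$ are $M^{O(L)}$, in either set of variables.

Now fix a regular $x$ and $\mu\in\mathcal K$. For $0\le\ell\le L$, define

$$E_\ell=H_{\ell+1}-\delta_{\ell+1}h_\ell^{*\top},\qquad\eta_\ell=\mu\big[\|E_\ell\|_F^2\big],\qquad\pi=\mu[\Psi_x].$$

Also let $w_0=\|g\|^2$ and $w_\ell=\|\delta_\ell\|^2$ for $\ell\ge1$. Then $w_{L+1}=1$ and $\eta_0\le\pi$.

**Step 3: one neuron.** Drop the indices from $z^*$, $h^*$, $\lambda$ and $R$, and let $\zeta=(1-\alpha)|z^*|$. Put $\rho=p'$ if $z^*>0$, and $\rho=p$ if $z^*<0$. Let $\bar\rho$ be the other of the two vectors.

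At $\xi^*$ we have $\rho=0$ and $\bar\rho=\zeta u$. Also $\lambda=\zeta\|u(\xi^*)\|^2$ by (2). Substitution gives

$$\phi_{\ell,j}(\xi^*,\xi)=\lambda\big(\|\rho\|^2-\zeta\langle u,\rho\rangle\big).$$

Let

$$D=q-z^*u=(E_{\ell-1}W_\ell^\top e_j)\otimes\delta_{\ell+1}.$$

Since $p-p'=(1-\alpha)q$, we have the polynomial identity $\bar\rho=\rho+\zeta u\pm(1-\alpha)D$, with the sign of $z^*$. Taking the inner product with $\rho$ gives

$$R=\|\rho\|^2+\zeta\langle u,\rho\rangle\pm(1-\alpha)\langle D,\rho\rangle .$$

Eliminating $\langle u,\rho\rangle$ and completing the square,

$$\phi_{\ell,j}(\xi^*,\xi)=\lambda\big(2\|\rho\|^2\pm(1-\alpha)\langle D,\rho\rangle-R\big)\succeq\lambda\big(\|\rho\|^2-\tfrac14\|D\|^2-R\big).$$

Next, $\delta_\ell\otimes E_\ell e_j=a-h^*u$. This equals $\rho+D$ if $z^*>0$, and $\rho+\alpha D$ if $z^*<0$. In both cases $w_\ell\|E_\ell e_j\|^2\preceq2\|\rho\|^2+2\|D\|^2$. Therefore

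$$\phi_{\ell,j}(\xi^*,\xi)\succeq\lambda\Big(\tfrac12w_\ell\|E_\ell e_j\|^2-\tfrac54w_{\ell+1}\|E_{\ell-1}W_\ell^\top e_j\|^2-R\Big).$$

Apply $\mu$ and sum over $j$. Use (2), $|\mu[R]|\le\sqrt\pi$, $\|W_\ell\|\le\Gamma$ and $\frac54\Gamma^2\le M$. Writing $V_\ell=\mu[\Phi_\ell(\xi^*,\xi)]$, we obtain

$$V_\ell\ge\frac1{2M}\,\mu\big[w_\ell\|E_\ell\|_F^2\big]-M^2\,\mu\big[w_{\ell+1}\|E_{\ell-1}\|_F^2\big]-M^2\sqrt\pi. \tag{3}$$

**Step 4: removing the factors $w_\ell$.** For $1\le\ell\le L$, expansion shows that

$$T_\ell=w_\ell+\|\delta_\ell-(1+\alpha)\kappa_\ell\|^2-(1+\alpha^2)\|\kappa_\ell\|^2 .$$

Together with the definition of $T_0$, this gives

$$w_\ell\preceq T_\ell+2\Gamma^2w_{\ell+1}\qquad(0\le\ell\le L). \tag{4}$$

Fix $k\in\{0,\dots,L\}$ and let $Q=\|E_k\|_F^2$. The bounds $\|C\|\le M$ and $\|(h_k^*,1)\|\le M$ give $Q\le M^4(\|y\|^2+1)$ pointwise. A nonnegative quadratic is a sum of squares, so $0\preceq Q\preceq M^4(\|y\|^2+1)$. It follows that

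$$\mu[Q^2]\le M^8(M^2+1)^2\le M^{14}.$$

By Cauchy–Schwarz, $|\mu[T_\ell Q]|\le M^7\sqrt\pi$.

Multiply (4) by $Q$, apply $\mu$, and iterate. Since $(2\Gamma^2)^{L+1}\le M$,

$$\mu[w_\ell Q]\le M\,\mu[w_{\ell'}Q]+M^8\sqrt\pi\qquad(0\le\ell\le\ell'\le L+1).$$

At the top of this chain, $\mu[w_{L+1}Q]=\eta_k$. At the bottom, the constraint on $g$ in $\mathcal K$ gives $\mu[w_0Q]\ge M^{-2}\eta_k$. Hence for every $\ell$,

$$M^{-3}\eta_k-M^7\sqrt\pi\ \le\ \mu[w_\ell Q]\ \le\ M\eta_k+M^8\sqrt\pi. \tag{5}$$

This step divides by $w_\ell$ without raising the degree, so degree 8 suffices at every depth.

**Step 5: all layers.** Substituting (5) into (3) gives

$$V_\ell\ge M^{-5}\eta_\ell-M^3\eta_{\ell-1}-M^{11}\sqrt\pi .$$

Equivalently, $\eta_\ell\le M^5V_\ell+M^8\eta_{\ell-1}+M^{16}\sqrt\pi$. Unrolling from $\eta_0\le\pi$,

$$\eta_L\le\sum_{\ell=1}^LM^{8(L-\ell)+5}V_\ell+M^{8L}\pi+M^{8L+9}\sqrt\pi .$$

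Since $o-f_\theta(x)=Z+E_LW_{L+1}^\top$, we have

$$\mu[(o-f_\theta(x))^2]\le2\pi+2\Gamma^2\eta_L\le M(\pi+\eta_L).$$

Combine the last two bounds and use $M^{8L+12}\sqrt\pi\le1+\frac14M^{16L+24}\pi$. This yields

$$M^2\mu\big[(o-f_\theta(x))^2\big]\le\sum_{\ell=1}^LM^{8(L+1-\ell)}V_\ell+M^{16L+24}\pi+1=\mu\big[B_x^\circ(\xi^*,\xi)\big]+1 .$$

By Cauchy–Schwarz, the left side is at least $M^2(\mu[o]-f_\theta(x))^2$.

**Step 6: inexact records.** Take $x=x_i$. The map $\xi'\mapsto\mu[B_x^\circ(\xi',\xi)]$ is a polynomial of degree at most 8, in at most $M$ variables, with coefficients $M^{O(L)}$. Since $\|\xi^*\|\le M$, it is $M^{O(L)}$-Lipschitz within distance 1 of $\xi^*$.

By (1), the point $(Cs_i,g_i,o_i)$ is within $2M^{-c_1L}$ of $\xi^*$. For large $c_1$, replacing $\xi^*$ by this point changes the value by at most 1. ∎

### A.4. Learning the Game

*Proof of Proposition 3.1.* Run the central-cut ellipsoid method on the space of games, starting from a ball of radius $M^{O(L)}$ that contains the unit ball about $B^\circ$. At the current center $B$, compute $\hat f_B(x_i)$ for every $i$.

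If $|\hat f_B(x_i)-o_i|\le4/M$ for all $i$, output $\hat f_B$. Its error on every sample is at most $5/M\le1/\Gamma$.

Otherwise, take a violating $i$, and let $\hat\mu$ be the functional that Lemma A.1 returned for it. Define a linear function on games by

$$\Lambda(B')=B'_{x_i}(\mu_i,\hat\mu).$$

The algorithm knows its coefficients, and their norm is $M^{O(1)}$.

Since $\mu_i\in\mathcal K$, Lemma A.1 gives $\Lambda(B)\le1$. Since $|\hat\mu[o]-f_\theta(x_i)|\ge3/M$, Lemma A.2 gives $\Lambda(B^\circ)\ge7$. So $\Lambda\ge6$ on a fixed ball of radius $M^{-O(1)}$ about $B^\circ$, and $\Lambda$ separates $B$ from that ball.

Only $\mathrm{poly}(K,P,\log M)$ such cuts can occur, so the algorithm stops. The final center has bit length $\mathrm{poly}(K,P,\log M)$, which bounds the family of possible outputs. ∎

## B. Turning Fine-Tuning Calls into Records

In this appendix, $O^*(\cdot)$ hides a factor $M^{O(1)}$.

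### B.1. Linearization

**Lemma B.1.** *Let $x$ be regular and $\|\Delta\|\le1/(4A\Gamma)$. Then*

$$|f_{\theta+\Delta}(x)-f_\theta(x)-\langle\nabla_\theta f_\theta(x),\Delta\rangle|\le2A\|\Delta\|^2 .$$

*Moreover, $f_\theta$ is affine within distance $1/(4A\Gamma)$ of $x$.*

*Proof.* Freeze every activation slope at its value for $(\theta,x)$. Along $\theta+t\Delta/\|\Delta\|$, the pre-activations and the output of the frozen network are polynomials in $t$. For complex $|t|\le1$, each layer has norm at most $\Gamma+1$, so these polynomials are bounded by $A$. By Cauchy's estimate, their coefficients are at most $A$ in absolute value.

At $t=\|\Delta\|$, each pre-activation thus moves by at most $2At<1/\Gamma$. No sign changes, so the frozen and true networks agree. The terms of degree at least 2 sum to at most $2At^2$.

For the last claim, hidden pre-activations are $\Gamma^L$-Lipschitz in $x$, so again no sign changes. ∎

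### B.2. Spanning the Tangent Space

*Proof of Proposition 4.1.* Query $f_\theta(x_i)$ to obtain $o_i$. Obtain $g_i$ by finite differences with step $1/M$. By Lemma B.1, both have error $O^*(\nu)$.

Let $J\in\mathbb R^{m\times P}$ have rows $\nabla_\theta f_\theta(x_i)^\top$. Let $\tau$ be the power of two in $(\nu^{2/5}/4,\ \nu^{2/5}/2]$, so that $\nu\le32\tau^{5/2}$.

**Procedure.** Maintain a subspace $U\subseteq\mathbb R^m$, initially zero, with orthogonal projector $\Pi$. A pass does the following for $i=1,\dots,m$.

1. Put $t=(I-\Pi)e_i$. Submit the labels $o_j+\tau t_j$ for $j\le m$, rounded to within $\nu$.
2. Query the fine-tuned model on the sample to obtain $o'\in\mathbb R^m$. Put $v=(o'-o)/\tau$.
3. If $\mathrm{dist}(v,U)>\tau^{1/3}$, add $v$ to $U$ and begin a new pass.

Stop when a complete pass adds nothing.

**One call.** The residual satisfies $\|r-\tau t\|_\infty\le2\nu$, so $\|r\|_\infty\le2\tau\le\nu^{2/5}$. Stability gives $\|\Delta\|\le3\Gamma\tau$. By Lemma B.1, $v=J\Delta/\tau+O^*(\tau)$. Thus $\|v\|=O^*(1)$, and $v$ is within $O^*(\tau)$ of the column space of $J$.

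The true output change is $\tau v+O^*(\nu)$, and $\nabla\mathcal L(\theta)=-J^\top r/m$. Multiplying Progress by $m^2\Gamma/\tau^2$ gives

$$\|J^\top t\|^2\le m\Gamma\langle t,v\rangle+O^*(\nu/\tau^2)=m\Gamma\langle t,v\rangle+O^*(\tau^{1/2}). \tag{6}$$

**Termination.** Suppose $2P$ vectors are added. Each is farther than $\tau^{1/3}$ from the span of the earlier ones. So the singular values of the matrix they form have product greater than $\tau^{2P/3}$.

That matrix has norm $O^*(1)$ and is within $O^*(\tau)$ of a matrix of rank at most $P$. The same product is therefore at most $(O^*(\tau))^P$. This forces $\tau^{-1/3}=O^*(1)$, which is false for large $c_2$. Hence $\dim U<2P$, and there are at most $2Pm$ calls.

**Faithfulness.** In the last pass, $t\perp U$ and $\|t\|\le1$, so $\langle t,v\rangle\le\tau^{1/3}$. By (6),

$$\|J^\top(I-\Pi)e_i\|=O^*(\tau^{1/6})\qquad\text{for all }i.$$

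Use exact rational Gram–Schmidt and rescaling by powers of two to find a matrix $Y$ whose columns are an orthogonal basis of $U$, with norms in $(1/2,1]$. Set

$$s_i=Y^\top e_i,\qquad C=J^\top Y(Y^\top Y)^{-1},$$

and pad both with zeros to dimension $K=2P$.

Then $\|s_i\|\le1$, $\|y_i\|\le M$ and $\|C\|\le2\sqrt m\,A\le M$. Finally,

$$\nabla_\theta f_\theta(x_i)-Cs_i=J^\top(I-\Pi)e_i .$$

For large $c_2$, all errors in (1) are at most $M^{-c_1L}$. ∎

*Proof of Corollary 4.2.* Obtain $o_i$ and $g_i$ as above. Let $\mathbf\Delta$ be the matrix with rows $\Delta_k$. Let $s_i$ list the measured values of $(f_{\theta+\Delta_k}(x_i)-f_\theta(x_i))/\tau$. By Lemma B.1,

$$s_i=\mathbf\Delta\,\nabla_\theta f_\theta(x_i)/\tau+O^*(\tau),$$

so $\|s_i\|\le A+1$. The matrix $C=\tau(\mathbf\Delta^\top\mathbf\Delta)^{-1}\mathbf\Delta^\top$ has norm at most $\Gamma$ and makes the records $O^*(\tau)$-faithful. Apply Proposition 3.1 and the argument of Section 5. ∎

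### B.3. Preconditioned Descent Qualifies

Let $\Delta=-S\nabla\mathcal L(\theta)$, where $S$ is symmetric with eigenvalues in $[1/\Gamma_0,\Gamma_0]$. Let $G\ge1$ bound $\|\nabla_\theta f_\theta\|$ on the support of $\mathcal D$, and take $\Gamma\ge\Gamma_0G$. Since $\|\nabla\mathcal L\|\le G\|r\|_\infty$, Stability holds.

For small $\nu$, Lemma B.1 shows that the left side of Progress is at least

$$\nabla\mathcal L^\top S\,\nabla\mathcal L-2A\|\Delta\|^2\|r\|_\infty\ \ge\ \|\nabla\mathcal L\|^2/\Gamma-2A\Gamma^2\nu^{6/5}.$$

The subtracted term is at most $\nu$ in the range of Theorem 2.1.

## C. Networks That Resist Extraction

The construction adapts the lifting technique of Daniely & Vardi (2021) and Chen et al. (2022) so that it meets our regularity conditions.

*Proof of Proposition 6.1.* One-way functions yield a pseudorandom function $F:\{0,1\}^n\to\{0,1\}$ with polynomial-size NAND circuits (Goldreich et al., 1986; Håstad et al., 1999). Inputs are pairs $(x_0,x)$, and $\mathcal D$ is uniform on $\{1\}\times\{0,1\}^n$.

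Let $\mathrm{clip}(t)=\mathrm{ReLU}(t)-\mathrm{ReLU}(t-1)$. Feed the values $\mathrm{clip}(4x_j-3/2)$ into the circuit, and implement each gate on inputs $a,b$ as $\mathrm{clip}(7/2-2a-2b)$. Call the result $\tilde F(x)\in[0,1]$. Define

$$p(x)=\sum_{j=1}^n\big(\mathrm{clip}(8x_j-2)-\mathrm{clip}(8x_j-5)\big),\qquad R(x)=\mathrm{ReLU}\big(\tilde F(x)-p(x)-\tfrac12\big).$$

Carry nonnegative values between layers by $t=\mathrm{ReLU}(t+1)-1$. On the support of $\mathcal D$, every pre-activation has absolute value at least $1/2$, and $R=F/2$.

If some $x_j$ lies in $(3/8,5/8)$, then $p(x)\ge1$ and $R(x)=0$. Otherwise, $\tilde F(x)$ is the value of $F$ at the nearest Boolean point. So one query to $F$ determines $R(x)$ at any rational $x$.

For (a), take $f=2R(x)+\mathrm{ReLU}(x_0)$. On the support, $\partial f/\partial x_0=1$, so all inputs are regular for some $\Gamma=\mathrm{poly}(n)$. Inference can be simulated from $F$.

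For (b), take $f=\mathrm{ReLU}(1-4R(x))$, with one neuron in each of the last two hidden layers. On the support, exactly one of these two neurons is inactive. The input gradient is therefore zero. The parameter gradient is determined by $F(x)$ and is supported on the last hidden bias, the output weight and the output bias. A fine-tuned model is thus a known function of $R$, and the whole service can be simulated from $F$.

In either case, a successful attacker would predict $F$ at a fresh uniform point with probability at least $0.81$, after polynomially many queries. This contradicts pseudorandomness. ∎
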